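\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Om}{\Omega}
\newcommand{\pl}{\partial}
\newcommand{\RRR}{\mathbb R}
\newcommand{\HHH}{\mathcal H^1}
\newcommand{\GGG}{\mathcal G}
\newcommand{\FFF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\sigma}
\newcommand{\inter}{\operatorname{int}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{zam}{Remark}

\title{Straight sides exhaust the perimeter of the flat top\\ in Newton's least resistance problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimizers of $\int_\Om(1+|\nabla u|^2)^{-1}dx$ among concave functions $u:\Om\to[0,M]$ on a planar convex body $\Om$. Computations suggest that the top level set of a minimizer is a polygon or a segment. We prove, for every $\Om$ and $M$, that if this set has nonempty interior, then its boundary consists of at most countably many line segments and a set of zero length. We do not prove that the segments are finite in number. The proof reads Plakhov's inequalities for ridge points as positivity of certain forces, derives the law by which these forces balance, and shows that near the top this law is asymptotically an isospectral deformation of a Stieltjes string.
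\end{abstract}

\section{Introduction}

Newton \cite{N} found the convex body of revolution, of given length and width, that meets the least resistance in a medium of non-interacting elastic particles. Its front is a flat disc. Buttazzo and Kawohl \cite{BK} removed the symmetry assumption and posed the following problem.

\begin{quote}
Given a convex body $\Om\subset\RRR^2$ and $M>0$, minimize
\begin{equation}\label{F}
F(u)=\int_\Om\frac{dx}{1+|\nabla u(x)|^2}
\end{equation}
over all concave functions $u:\Om\to[0,M]$.
\end{quote}

A solution exists \cite{BFK}, and it is not radial when $\Om$ is a disc \cite{BrFK}; see \cite{B} for a survey. Its slope is either $0$ or at least $1$ \cite{BFK}. Plakhov proved that it vanishes on a regular boundary \cite{Pnote}, that it is determined by its singular points \cite{Psing}, and that its dihedral angles obey explicit inequalities \cite{Pridge}.

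Our subject is the \emph{top} $L=\{x:u(x)=M\}$. For the unit disc, numerical work \cite{LO,W} gives a regular polygon when $M\lesssim1.5$ and a segment for larger $M$. Lachand-Robert and Peletier \cite{LP} obtained regular polygons rigorously among convex hulls of the disc and a horizontal set, but their bodies do not solve \eqref{F} \cite{LWZ}. For true solutions, the lateral surface meets a two-dimensional top at $45^\circ$ almost everywhere \cite{Pridge}. Newton's round body has this property too, and we know of no published result that excludes a strictly convex top.

Call a maximal segment in $\pl L$ a \emph{side} of $L$. Our main result is the following.

\begin{theorem}\label{main}
Let $\Om\subset\RRR^2$ be a convex body, $M>0$, and let $u$ solve problem \eqref{F}. If the top $L$ has nonempty interior, then the sum of the lengths of its sides equals its perimeter.
\end{theorem}

\begin{corollary}
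If $L$ has nonempty interior, then its extreme points form a set of zero length, and every arc of $\pl L$ contains a line segment.
\end{corollary}

\begin{zam}\rm
The hypothesis holds whenever $M$ is less than the inradius of $\Om$. Indeed, a nonhorizontal tangent plane has slope at least $1$ and is nonnegative on $\Om$. Hence $L$ contains all points of $\Om$ at distance at least $M$ from $\pl\Om$.
\end{zam}

\begin{zam}\rm
The theorem falls short of the numerical picture. It allows infinitely many sides, and the remaining set of zero length is not shown to be countable.
\end{zam}

Here is the idea. Near the top, the first variation organizes the surface into chains in which ridge points alternate with straight rulings, and a certain flux is almost constant along each chain. In suitable coordinates a chain is a string with masses $m_j$ at points $\xi_j$. As the chain moves down the body, one has, formally and to leading order,
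$$
\dot\xi_j=\frac1{m_j},\qquad \dot m_j=\frac1{\xi_{j+1}-\xi_j}-\frac1{\xi_j-\xi_{j-1}}.
$$
This is a form of the Volterra lattice, which is isospectral \cite{KvM,Mo}. Chains below the top have finitely many masses, so the same should hold at the top, where the masses are the lengths of the sides. The proof below uses no regularity of $u$ beyond concavity.

The passage to the support function follows Lokutsievskiy and Zelikin \cite{LZ}. Comparisons by adding a point or a segment come from \cite{Pnose,Psing,LWZ}, and comparisons by cutting come from \cite{Pridge}.

\section{The support function and the resistance}

From now on $u$ is an upper semicontinuous solution and $\inter L\neq\emptyset$. Put
$$
g(p)=\frac1{1+|p|^2},\qquad w(p)=\max_{x\in\Om}\,(u(x)+p\cdot x).
$$
Then $F(u)=\FFF(w):=\int g\,d\omega_w$, where $\omega_w(E)=|\pl w(E)|$ is the Monge--Amp\`ere measure. Define the signed measure
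$$
\mu_w=g_{11}w_{22}-2g_{12}w_{12}+g_{22}w_{11}.
$$
The operator $w\mapsto\mu_w$ has divergence form and is symmetric. If $w'$ is convex and equals $w$ outside a compact set, mollification and integration by parts give
\begin{equation}\label{quad}
\FFF(w')-\FFF(w)=\frac12\int(w'-w)\,d(\mu_w+\mu_{w'}).
\end{equation}
In particular, this difference is unchanged when an affine function is added to $g$. If also $w'\ge w$ and $w'(0)=M$, then $w'$ comes from an admissible function, so $\FFF(w')\ge\FFF(w)$.

For $x\in\inter\Om$ let $P(x)=\{p:x\in\pl w(p)\}$. The point $x$ is \emph{regular}, a \emph{ridge point}, or \emph{conical} according as $P(x)$ has dimension $0$, $1$, or $2$. For a ridge point, $P(x)$ is called its \emph{chord}. If $\pl w(p)$ is a segment, we call it a \emph{ruling} and call $p$ a \emph{kink}. An \emph{edge} is a ruling whose inner points are ridge points.

There are at most countably many conical points, edges, and two-dimensional sets $\pl w(p)$. If a ridge point $x$ lies on no edge, then $\pl w(p)=\{x\}$ on its open chord, so this open chord meets no other $P(x')$. The set $\GGG=\operatorname{supp}\omega_w$ contains all extreme points of all the sets $P(x)$.

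We use three published results.
\begin{itemize}
\item[(P1)] $\GGG\subset\{0\}\cup\{|p|\ge1\}$ \cite[Theorem 2.3]{BFK}.
\item[(P2)] On every chord, $g$ is at least its linear interpolant between the ends. If one end is $0$, the other is a unit vector. This is Theorem 1 of \cite{Pridge}, in the form of case (i) in the proof of Lemma 1 there.
\item[(P3)] If $x\in\pl\Om$ is the only point of $\Om$ on a support line, and $\pl\Om$ is regular at $x$, then $u(x)=0$ \cite[Theorem 1]{Pnote}.
\end{itemize}

Define the \emph{force} $f$ at the end $p$ of a chord $[p,q]$ by
$$
g(q)=g(p)+\nabla g(p)\cdot(q-p)-f\,|q-p|.
$$
By (P2), $f\ge0$. For a chord $[p_-,p_+]$ with unit direction $\tau$, and any affine $\beta$,
\begin{equation}\label{force}
\int_{[p_-,p_+]}\beta\,g_{\tau\tau}\,d\HHH=-\beta(p_-)f_--\beta(p_+)f_+.
\end{equation}
The two forces cannot both vanish, because $g$ has no double tangent on any line. For a chord $[0,e]$ the force at $e$ is zero.

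The set of kinks and the set of singular points of $u$ are countably rectifiable. On the set of kinks, $D^2w=|\pl w(p)|\,n\otimes n\,\HHH$, where $n$ is the direction of the ruling and also the normal to this set. On the set where $\nabla w$ exists and is a singular point of $u$,
\begin{equation}\label{ridge}
D^2w=\int n_x\otimes n_x\ \HHH\lfloor P(x)\ d\HHH(x).
\end{equation}
Here $x$ runs over ridge points lying on no edge, and $n_x$ is the unit normal to the chord. In both formulas, replacing $n\otimes n$ by $g_{\tau\tau}$, with $\tau\perp n$, gives $\mu_w$.

To check \eqref{ridge}, parametrize the graph of $\pl w$ by $\zeta=p+x$, as in \cite{AA}. Then $Dp=\Pi$ and $Dx=I-\Pi$ with $0\le\Pi\le I$, and $D^2w$ is the image under $p$ of $(I-\Pi)\operatorname{adj}\Pi\,d\zeta$. Where $x$ is singular, almost everywhere $I-\Pi=t\,n_x\otimes n_x$. The density is then $t\,n_x\otimes n_x$, and the coarea formula for $x$ gives \eqref{ridge}.

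For a unit vector $e$, let $G_e(p)=g(p)-1+p\cdot e/2$. This is $g$ minus its affine approximation at $e$.

\begin{lemma}\label{remove}
Let $w$ be affine on a segment $[p,q]$ that crosses the ray $\{te:t>1\}$ transversally, and let $G_e(p)<0$, $G_e(q)<0$. Then the open triangle $0pq$ contains no point of $\GGG$ at which $G_e\ge0$. In particular, $e\notin\GGG$.
\end{lemma}

\begin{proof}
Put $G(z)=G_e(z)+\eps\,z\cdot e$, with $\eps>0$ so small that $G(p),G(q)<0$ and that the part of the unit circle where $G\ge0$ lies in the open triangle. Outside the unit disc, $G(z)/|z|$ increases along rays. Hence $G<0$ on the parts of $[0,p]$ and $[0,q]$ where $|z|\ge1$.

Let $D$ be the set of points with $G>0$ that lie in the open triangle or in the open unit disc. Then $0\notin D$, and each point of $\pl D$ has $G=0$ or lies in $(p,q)$. Let $w'$ be the largest convex function equal to $w$ outside $D$. Then $\omega_{w'}(D)=0$. Both $w$ and $w'$ are affine on $[p,q]$, so neither Monge--Amp\`ere measure charges $(p,q)$. Therefore
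$$
0\le\FFF(w')-\FFF(w)=\int G\,d(\omega_{w'}-\omega_w)=-\int_DG\,d\omega_w,
$$
and $D\cap\GGG=\emptyset$. Finally, $z\ne0$ and $G_e(z)\ge0$ imply $G(z)>0$.
\end{proof}

\section{Balance of forces near the top}

Let $S$ be the image of arc length on $\pl L$ under the outer normal map, and let $\Sigma=\operatorname{supp}S$. Theorem \ref{main} says that $S$ is purely atomic.

Until Section \ref{last}, fix a ridge point $x_0\in\pl L\cap\inter\Om$, with chord $[0,e_0]$, that is the only point of $L$ with normal $e_0$.

Let $h_L$ be the support function of $L$ and put $Z=\{w=M+h_L\}$. By (P2), each $e\in\Sigma$ near $e_0$ belongs to $\GGG$, and $[0,e]\subset Z$. If $e',e''$ are the ends of a gap of $\Sigma$ near $e_0$, then $Z$ contains the triangle $0e'e''$, by convexity of $P(x)$ at the corresponding corner $x$ of $L$. These gaps are short, since $\pl L$ is regular at $x_0$. Consequently, if $\Sigma\ni e_k\to e_0$ and $r_k\to0$, then
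\begin{equation}\label{Z}
e_k+r_k(\sg e_k+ye_k^\perp)\in\inter Z\quad\text{for large }k,
\end{equation}
locally uniformly in the half-plane $\sg<0$. On $\inter Z$ one has $\pl w(p)\subset L$.

\begin{lemma}\label{point}
$\pl w(e_0)=\{x_0\}$.
\end{lemma}

\begin{proof}
By \eqref{Z}, the derivative of $w$ at $e_0$ in any direction $v$ with $v\cdot e_0<0$ is $x_0\cdot v$. Hence $\pl w(e_0)=[x_0,x_0+2te_0]$ with $t\ge0$. Suppose $t>0$. The midpoint $\bar x$ satisfies $P(\bar x)\subset[0,e_0]$ and $\bar x\notin L$, so $P(\bar x)=\{e_0\}$ by (P1).

Put $\ell(p)=u(\bar x)+\bar x\cdot p$, $\varphi=(\ell+\eps-w)_+$ and $D=\{\varphi>0\}$. As $\eps\to0$, $D$ shrinks to $e_0$. Write $p=e_0+\sg e_0+ye_0^\perp$. In these coordinates $D^2g(e_0)=\operatorname{diag}(\frac12,-\frac12)$, so \eqref{quad} gives
$$
\FFF(w+\varphi)-\FFF(w)=\frac14\int_D(\varphi_y^2-\varphi_\sg^2)+o(|D|).
$$
On $D$ we have $\varphi_y=o(1)$. Also $|\sg|\le\eps/t$ there, because $w-\ell\ge t|\sg|$. By concavity,
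$$
\frac\eps3|D|\le\int\varphi=-\int\sg\varphi_\sg\le\frac\eps t\int|\varphi_\sg|.
$$
Thus $\int\varphi_\sg^2\ge t^2|D|/9$, and the resistance decreases, a contradiction.
\end{proof}

By (P1), the nonzero extreme points of $P(x)$ tend to $e_0$ as $x\to x_0$. By Lemma \ref{point}, all rulings passing near $x_0$ are therefore short. Fix a small neighbourhood $U$ of $x_0$, so that all rulings meeting $U$ lie in a neighbourhood $U'\Subset\inter\Om$.

Lift $\mu_w$ to a measure $\tilde\mu$ on pairs $(x,p)$ as follows. Where $w$ is differentiable, put $x=\nabla w(p)$. At a kink, give half of the mass to each end $x$ of the ruling.

\begin{lemma}\label{EL}
$\int p\cdot V(x)\,d\tilde\mu=0$ for every bounded Borel field $V$ vanishing outside $U$.
\end{lemma}

\begin{proof}
We may take $V$ continuous with compact support. All relevant $p$ lie in a bounded set. Given $\delta>0$, choose in it a compact set $K$ of kinks that carries all but $\delta$ of the measure $\Delta w$ on the kinks, and on which the ruling depends continuously on $p$.

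The measure $\tilde\mu$ is carried by the set $E$ of those $x$ for which $(x,u(x))$ is an extreme point of the body. Keep $V$ on a compact subset of $E$ that carries all but $\delta$ of $|\tilde\mu|$ and contains the ends of the rulings of $K$. Interpolate linearly along these rulings, and extend by Tietze's theorem with the same bound and with support in $\overline{U'}$. This changes the integral by $O(\delta)$. So we may assume that $V$ is affine on the rulings of $K$.

For small $\eps>0$ the function
$$
w_\eps(p)=\max_{x\in\bar E}\big(u(x)+p\cdot(x+\eps V(x))\big)
$$
comes from an admissible body and equals $w$ for large $|p|$. Let $\gamma$ be a weak limit point of $(w_\eps-w)(\mu_w+\mu_{w_\eps})/(2\eps)$. Then $|\gamma|\le C\Delta w$, and $\gamma(\RRR^2)\ge0$ by \eqref{quad}. We compute the density of $\gamma$ at a point $p_*$ that lies in $K$ or is a point of differentiability.

Let $\bar x(p)$ be the midpoint of $\pl w(p)$. On $\pl w(p_*)$ we can write $p_*\cdot V(x)=\alpha+h\cdot(x-\bar x(p_*))$. Put
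$$
v_\eps(p)=w(p+\eps h)+\eps(\alpha-h\cdot\bar x(p_*)).
$$
In a small disc $B$ about $p_*$, all maximizers are close to $\pl w(p_*)$. Hence $|w_\eps-v_\eps|\le\vartheta\eps$ in $B$ for small $\eps$, where $\vartheta\to0$ with the radius of $B$.

For a smooth cutoff $\chi$ in $B$, set $I(v)=\int\chi(v-w)\,d(\mu_w+\mu_v)$. Symmetry of the operator gives
$$
I(w_\eps)-I(v_\eps)=\int\chi(w_\eps-v_\eps)\,d(\mu_w+\mu_{w_\eps})+\int(w_\eps-v_\eps)\,d\mu_{\chi(v_\eps-w)}.
$$
This is at most $C\vartheta\eps\,(\Delta w(\bar B)+o(1))$ in absolute value. Translating the variable in the term with $\mu_{v_\eps}$ produces a symmetric difference quotient of $w$, so
$$
\frac{I(v_\eps)}{2\eps}\longrightarrow\int\chi\,\big[\alpha+h\cdot(\bar x(p)-\bar x(p_*))\big]\,d\mu_w.
$$
At Lebesgue points with respect to $\Delta w$, the density of $\gamma$ is thus $\alpha$ times that of $\mu_w$. Now $\alpha$ is the mean of $p_*\cdot V$ over the ends of $\pl w(p_*)$. Hence $\int p\cdot V\,d\tilde\mu\ge-C\delta$. Let $\delta\to0$ and replace $V$ by $-V$.
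\end{proof}

Let $\mathcal R$ be the set of ridge points in $U\setminus L$ that lie on no edge. A \emph{flag} is a pair $(x,p)$, where $x\in\mathcal R$ and $p$ is an end of its chord. The \emph{flux} is the measure $d\Phi=f\,d\HHH(x)$ on flags.

\begin{lemma}\label{balance}
The only edges near $x_0$ are sides of $L$. Near $e_0$ one has $\mu_w=\mu^{\rm top}+\mu^{\rm ch}+\kappa$, where
$$
\mu^{\rm top}=\int g_{\tau\tau}\,\HHH\lfloor[0,e]\,dS(e),\qquad
\mu^{\rm ch}=\int_{\mathcal R}g_{\tau\tau}\,\HHH\lfloor P(x)\,d\HHH(x),
$$
and $\kappa\ge0$ is the restriction of $\mu_w$ to the kinks whose rulings are not sides of $L$. For $\kappa$-almost every kink, both ends of its ruling form flags with it. The flux $\Phi$ is the measure that gives half of $\kappa$ to each of these two flags.
\end{lemma}

\begin{proof}
We apply Lemma \ref{EL} to three kinds of points $x\in U$.

\emph{Regular points.} Outside $\inter L$, the point $x$ determines $p\ne0$. Hence $\tilde\mu$ vanishes over these points.

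\emph{Conical points and ends of edges.} Over such an $x$, the measure $\tilde\mu$ equals $\frac12|\pl w(p)|\,g_{\tau\tau}\,\HHH$ on $\pl P(x)$. The integral of $p\cdot e_0$ against it is zero, and $p\cdot e_0>0$ on $P(x)\setminus\{0\}$.

A maximal segment of $\pl P(x)$ on which $|\pl w(p)|>0$ is the chord of an edge. By \eqref{force} its contribution is strictly negative, unless it is $[0,e]$, in which case the contribution is zero.

Almost every other point $p_*\in\pl P(x)$ is exposed and has a unique normal $\theta_*$. We claim that $g_{\tau\tau}(p_*)\le0$. Take $a\in\inter P(x)$, cut off the vertex by a plane of gradient $-a$, and let the depth of the cut tend to zero. Let $h(\theta)$ be the support function of $P(x)-a$, and $p_\theta$ the point of $\pl P(x)$ with normal $\theta$. Optimality gives
$$
\int_0^{2\pi}\frac{g(p_\theta)-g(a)-\nabla g(a)\cdot(p_\theta-a)}{h(\theta)^2}\,d\theta\le0.
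$$
The vector $p_\theta-a$ has normal component $h$ and tangential component $h'$. If $g_{\tau\tau}(p_*)>0$, then for $a$ near $p_*$ the integrand is at least $c(h'/h)^2-C$ on a fixed interval about $\theta_*$, and is bounded elsewhere. As $a\to p_*$, $h(\theta_*)\to0$ while $h$ stays bounded below at the ends of that interval. The integral then tends to $+\infty$, which proves the claim.

All contributions are nonpositive, so all vanish. Thus the only edges are sides of $L$, and no other mass lies over these points.

\emph{Ridge points on no edge.} By \eqref{ridge} and \eqref{force}, the open chords contribute $-(f_-p_-+f_+p_+)\,d\HHH(x)$. This must be cancelled by the half-masses of kinks at $p_\pm$. For $x\in L$ the chord is $[0,e]$, so no such mass is present. For $x\notin L$ the vectors $p_\pm$ are linearly independent, since a radial chord outside the unit disc would violate (P2). Hence the half-mass at $p_\pm$ equals $f_\pm\,d\HHH(x)$.
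\end{proof}

\section{Blow-ups at the boundary of the top}

Let $\Sigma\ni e_k\to e_0$, let $x_k\in\pl L$ have normal $e_k$, and let $r_k\to0$, $d_k>0$. Put
$$
p=e_k+r_k(\sg e_k+ye_k^\perp),\qquad P=(\sg,y),\qquad W_k(P)=\frac{w(p)-M-x_k\cdot p}{r_kd_k}.
$$
A locally uniform limit $W$ of the $W_k$ is called a \emph{blow-up}. It is convex and nonnegative, and $W(0)=0$. We picture the $y$-axis pointing right and the $\sg$-axis pointing down, and we pass to subsequences freely.

In this section and the next, lengths are measured in units of $r_k$ in the $p$-plane and $d_k$ in the $x$-plane, and $g$ and $G_e$ are multiplied by $2/r_k^2$. A ``chord'' is the chord of a point of $\mathcal R$, and a ``kink'' is one with two flags as in Lemma \ref{balance}. The \emph{mass} of a family of chords is the part of $\Delta W_k$ that it carries by \eqref{ridge}.

In bounded sets the following facts hold.

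First, $\mu_k^{\rm top}+\mu_k^{\rm ch}+\kappa_k=(\pl_{yy}-\pl_{\sg\sg})W_k+o(1)\Delta W_k$. If the $y$-coordinate of a unit vector $e$ tends to $y'$, then $G_e\to\frac12(\sg^2-(y-y')^2)$ in $C^1$.

Second, a chord meeting a bounded set is short in the original units. If its new length is $l$, possibly very large, and $c=\tau_y^2-\tau_\sg^2$, then uniformly
\begin{equation}\label{chord}
g_{\tau\tau}=-c+o(1)\ \text{on the chord},\qquad f=\tfrac12\,l\,(c+o(1))\ \text{at both ends}.
\end{equation}
Since $f\ge0$, its slope satisfies $|d\sg/dy|\le1+o(1)$.

Third, on kinks $\kappa_k=(n_y^2-n_\sg^2+o(1))\Delta W_k\ge0$. Call a kink \emph{$\eps$-regular} if $n_y^2-n_\sg^2\ge\eps$. The other kinks have $\kappa_k$-measure $O(\eps)+o(1)$. By monotonicity of $\pl w$, the two chords at a kink lie on opposite sides of the line through it orthogonal to $n$. So at an $\eps$-regular kink one chord goes left and the other goes right.

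Finally, by \eqref{Z}, chords and kinks lie in $\sg\ge-o(1)$. For $\sg\le0$ we have $W=W_0(y)$, where $W_0''$ is the limit of the rescaled measures $S/d_k$. Moreover,
$$
\nu_k:=\mu_k^{\rm ch}+\kappa_k\ \longrightarrow\ \nu:=W_{yy}-W_{\sg\sg}-W_0''(y)\mathbf 1_{\sg<0}.
$$
We write $\kappa_\infty=\lim\kappa_k$. Note also that a chord cannot meet a segment $[0,e]$, $e\in\Sigma$, except by ending at $e$.

\begin{lemma}\label{basic}
(a) If $y_1\in\operatorname{supp}W_0''$, then $(0,y_1)\in\operatorname{supp}\nu$.

(b) For each disc $B$ and $\eps>0$ there is a disc $B'$ such that, for large $k$, every chord with $c\ge\eps$ that meets $B$ has an end in $B'$.

(c) If $W_0=0$, then $W=0$.
\end{lemma}

\begin{proof}
(a) Suppose $\nu=0$ near $(0,y_1)$. After moving $y_1$ slightly and subtracting an affine function of $y$, we may assume that $W_0(y_1)=0$ and $W_0>0$ elsewhere. By uniqueness for the wave equation, $W=\frac12(W_0(y+\sg)+W_0(y-\sg))$ for $\sg\ge0$ near $(0,y_1)$. So $W$ is bounded below by a positive constant on the left, right and lower sides of a small square $Q$ centred at $(0,y_1)$.

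Take small $h,\theta>0$, and then $\sg_0>0$ with $W(\sg_0,y_1)<h$. Choose $\ell_1(p)=M+x'\cdot p$ so that, after rescaling and the above subtraction, it tends to $h$. Put
$$
\ell_2=\ell_1+\theta d_k(p\cdot e_k-1-r_k\sg_0),\qquad w'=\max(w,\ell_1,\ell_2),\qquad\varphi=w'-w.
$$
Then $w'(0)=M$. The sets $\{\ell_i>w\}$ are convex, so $\{\varphi>0\}$ consists of a part of $Q$ and a part of a thin sector that runs up to the origin inside $\inter Z$. In that sector $\mu_w=\mu^{\rm top}$.

On each segment $[0,e]$, $e\in\Sigma$, the function $\varphi$ is linear and vanishes at $0$. Hence $\int\varphi\,d\mu^{\rm top}=0$ by \eqref{force}. In rescaled units, $\int\varphi\,d\nu_k\to0$, whereas
$$
\int\varphi\,d\mu_{w'}\longrightarrow-\theta\int(h-W(\sg_0,y))_+\,dy<0.
$$
This contradicts \eqref{quad} and optimality.

(b) Otherwise the chord contains a segment whose ends lie on opposite sides of $y=0$ and satisfy $G_{e_k}<0$. It cannot meet $[0,e_k]$, so Lemma \ref{remove} gives $e_k\notin\GGG$, which is false.

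(c) A convex function that vanishes on the half-plane $\sg\le0$ depends only on $\sg$. Hence $\pl_{yy}W_k\to0$, and $\kappa_k\le C\pl_{yy}W_k\to0$. By \eqref{chord}, the chords with $c\ge\eps$ contribute to $|\mu_k^{\rm ch}|(B)$ at most three times the flux at their ends in $B'$, which tends to zero. The other chords contribute $O(\eps)$. Thus $\nu=-W_{\sg\sg}=0$.
\end{proof}

Call a convergent sequence of kinks $P_k\to P_*=(\sg_*,y_*)$ \emph{strong} if one chord at $P_k$ goes left, the other goes right, and both forces at $P_k$ tend to infinity. Then both lengths tend to infinity too.

\begin{lemma}\label{strong}
(a) Suppose $\kappa_\infty$ charges a bounded open set $D$, and the mass of the chords with an end in $D$ tends to zero locally. Then there is a strong sequence with limit in $\bar D$.

(b) Let $P_k$ be strong, and let $e$ be unit vectors whose $y$-coordinates tend to $y'$, where $|y'-y_*|>|\sg_*|$. For large $k$, $G_e<0$ at both ends of each chord at $P_k$.
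\end{lemma}

\begin{proof}
(a) The hypothesis gives $\int\min(l,1)f^{-1}d\Phi_k\to0$ over the flags in $D$. Since $f\le l$, it follows that $f\to\infty$ in $\Phi_k$-measure. For small $\eps$, the $\eps$-regular kinks in $D$ have $\kappa_k$-measure bounded below. Choose $P_k$ among them.

(b) We have $G_e(P_k)<0$, and $\nabla G_e(P_k)$ is bounded. At the other end $Q$,
$$
G_e(Q)=G_e(P_k)+\nabla G_e(P_k)\cdot(Q-P_k)-f|Q-P_k|<0.\qedhere
$$
\end{proof}

\begin{lemma}\label{homog}
If a blow-up $W$ is positively homogeneous and $W_0$ is not affine, then $W=W_0(y)$ everywhere.
\end{lemma}

\begin{proof}
Homogeneity gives $D^2W_k[P,P]\to0$ locally as measures. Therefore $\kappa_\infty$ is concentrated in the open cone $\mathcal V=\{\sg>|y|\}$.

A chord with an end in a compact set $K\subset\mathcal V$ lies on a line at distance bounded below from the origin. So the mass of these chords tends to zero locally. The flux outside $K$ is small in any given disc if $K$ is large enough. The argument for Lemma \ref{basic}(c) now gives $\mu_k^{\rm ch}\to0$, that is, $\nu=\kappa_\infty$. On $\{|\sg|<|y|\}$ we have $\nu=(\sg^2-y^2)|P|^{-2}\Delta W$, so $\Delta W=0$ there.

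By Lemma \ref{basic}(a), $\kappa_\infty\ne0$. Lemma \ref{strong} gives a strong sequence $P_k\to P_*\in\mathcal V$. Its chords converge to two rays, of slope at most $1$, that do not enter $\sg<0$ and along which $W$ is affine. By homogeneity, $W$ is linear on each of the two parts into which the ray through $P_*$ divides $\mathcal V$.

It remains to show that $\Delta W$ does not charge $\pl\mathcal V$. Suppose it charges $\mathcal N=\{(t,-t):t\ge0\}$; the other ray is treated in the same way. Then the left chord $[P_k,Q_k]$ is asymptotically parallel to $\mathcal N$. Take $y'<\min(0,y_*-\sg_*)$ and the corresponding unit vectors $e$. By Lemmas \ref{strong}(b) and \ref{remove}, the triangle $T_k$ spanned by $[P_k,Q_k]$ and the point $p=0$ has no point of $\GGG$ with $G_e\ge0$ in its interior.

On $\mathcal N$, the limit of $G_e$ is the increasing affine function $\frac12|y'|(2t-|y'|)$. Fix a small disc $D$ centred at $(t,-t)$, with $t$ large. For large $k$ it lies in $T_k\cap\{G_e>0\}$ and so misses $\GGG$. All points of $\pl w(p)$, $p\in D$, are then singular. By Lemma \ref{balance} and \eqref{ridge}, $\Delta W_k$ in $D$ is carried by chords.

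Hence there are families of chords, of $\HHH$-measure bounded below, that meet $D$ and whose lines converge to the line of $\mathcal N$. Their right ends have $\sg\ge-o(1)$, so they approach a bounded part of $\mathcal N$. Since $\kappa_\infty(\mathcal N)=0$, we can choose such chords whose force at the right end tends to zero.

By (P2), $G_e$ on such a chord is at least its linear interpolant. Because the force is small, the value and slope of this interpolant converge to those of $\frac12|y'|(2t-|y'|)$. So $G_e>0$ on the chord from $D$ to its left end. This part of the chord cannot cross $[P_k,Q_k]$. Nor can it cross the other sides of $T_k$, since $|p|>1$ along it and $G_e<0$ there on those sides. Its left end is thus a point of $\GGG\cap\inter T_k$ with $G_e>0$, a contradiction.

So $\Delta W$ is carried by two rays. Hence $W$ has two linear pieces, and they agree with those of $W_0$.
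\end{proof}

\begin{lemma}\label{side}
If $W_0''$ has an atom of size $m$, then for infinitely many $k$ the measure $S$ has an atom of size at least $md_k/2$ at distance $O(r_k)$ from $e_k$.
\end{lemma}

\begin{proof}
Move the centres $e_k$ within $\Sigma$ so that the atom is at $y=0$. By a diagonal argument, $\lim_{t\to0}W(tP)/t$ is also a blow-up. Lemma \ref{homog} shows that $\pl W(0)$ is a segment on the $y$-axis.

Choose $t_k\to0$ so slowly that the closed arc of radius $t_kr_k$ about $e_k$ has $S$-measure at least $md_k/2$. Let $\delta_k$ be the diameter of the part of $\Sigma$ in this arc. If $\delta_k=0$ infinitely often, we are done.

Otherwise rescale with $\delta_k$ in place of $r_k$, keeping $e_k$ and $d_k$. On bounded sets the new gradients approach $\pl W(0)$. So we obtain a blow-up $\hat W=\hat W_0(y)$ with $\hat W_0''([-1,1])\ge m/2$. Since $\pl_{\sg\sg}\hat W_k\to0$ and chords have bounded slope, their mass tends to zero. Therefore $\kappa_\infty=\hat W_0''\mathbf 1_{\sg>0}$, and Lemma \ref{strong}(a) gives a strong sequence with $0\le\sg_*\le1/4$.

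There are two points of $\Sigma$ at rescaled distance $1$ from each other and at most $1$ from the origin. One of them, $e$, satisfies $|y'-y_*|\ge1/2$. The chord from $P_k$ towards it crosses the line $\RRR e$, and does so beyond $e$. Lemmas \ref{strong}(b) and \ref{remove} give $e\notin\GGG$, a contradiction.
\end{proof}

\section{Chains and Stieltjes strings}

We now show that $W_0''$ has an atom unless it is zero. Put
$$
\xi=y+\sg,\qquad\eta=y-\sg,\qquad a=(\pl_y+\pl_\sg)W_k.
$$
At a kink, $\bar a$ denotes the mean of the two values of $a$; elsewhere $\bar a=a$.

Fix a disc $B$ centred at the origin, $\eps>0$ and $N\in\mathbb N$. A chord is \emph{admissible} if $c\ge\eps$ or it is not contained in $2B$. A \emph{chain} is a maximal broken line whose links are admissible chords meeting $B$ and whose vertices are $\eps$-regular kinks in $B$. It may be infinite, or consist of a single chord. We discard the null set of chains that meet an exceptional point of Lemma \ref{balance}.

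A chain is a graph over an interval of the $y$-axis, and distinct chains do not cross in $B$. Both $\xi$ and $\eta$ increase strictly along links with $c\ge\eps$, in particular along all but the extreme links. The function $a$ is constant on links and jumps up at vertices. A chain is \emph{good} if it has at most $N$ vertices and leaves $B$ at both ends. Otherwise it is \emph{bad}.

\begin{lemma}\label{bad}
Let $H(P,a)$ be bounded and Lipschitz, and let $D$ be $B$ or $B\cap\{\xi>\xi_0,\ \eta<\eta_0\}$. The kinks and chords that are not on good chains contribute at most $C(\eps+1/N)+o(1)$, in absolute value, to $\int_DH(P,\bar a)\,d\nu_k$. The function $H$ may vary from chain to chain if its bounds are uniform. The constant $C$ does not depend on $\eps$ or $N$.
\end{lemma}

\begin{proof}
Irregular kinks and inadmissible chords contribute $O(\eps)+o(1)$, and the flux at their flags in $B$ is of the same order. Passing from one flag of a kink to the other preserves $\Phi_k$. Passing along a chord contained in $B$ preserves $\HHH$ and changes $f$ by $o(1)l$, by \eqref{chord}. Since $\int l\,d\HHH\le\Delta W_k(B)$, the total of all these changes is $o(1)$.

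Put $\rho=\eps+1/N$. We claim that a measurable set of flags in $B$, containing at most one flag from each bad chain and no others, has flux at most $C\rho+o(1)$. On one side of such a flag, say the right, the chain either breaks off inside $B$ or has at least $N/2$ further vertices. Shift these flags to the right step by step. The successive images are disjoint, so one of the first $N/2$ images has flux at most $C/N$. The flux lost on the way is at most $C\eps+o(1)$. This proves the claim.

Split each kink equally between its two flags. By \eqref{chord}, the part of a link in $B$ contributes at most $C(f+o(1)\cdot\text{its length})$. So by the claim, the extreme links of bad chains and the links crossing $\pl D$, with their flags, contribute $O(\rho)+o(1)$.

Every other link cancels the half-masses at its two flags, up to the oscillation of $H$. What remains is at most $C\int(l+[a])\,d\Phi_k+o(1)$, where $[a]$ is the jump of $a$ at the flag. Write $l$ and $[a]$ as integrals over the levels of $y$ and of $a$. A chain meets each level at most once, so Fubini's theorem and the claim bound this by $C\rho+o(1)$.
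\end{proof}

For a nondecreasing function $A$ on $[\xi_0,\xi_1]$ and $\lambda>0$, consider the string equation $d\psi'=\lambda\psi\,dA$. Let $\psi$ and $\psi_*$ be its solutions with
$$
\psi(\xi_0)=0,\quad\psi'(\xi_0)=1,\qquad\psi_*(\xi_1)=1,\quad\psi_*'(\xi_1)=0.
$$
Then $\psi\ge0$ and $\psi_*\ge1$. Their Wronskian $\psi'\psi_*-\psi\psi_*'$ is the constant
$$
\Theta(A)=1+\sum_{j\ge1}\lambda^j\int_{\xi_0<t_1<\dots<t_j}(t_1-\xi_0)(t_2-t_1)\cdots(t_j-t_{j-1})\,dA(t_1)\cdots dA(t_j).
$$
If $dA$ consists of at most $N$ atoms, $\Theta$ is a polynomial in $\lambda$ of degree at most $N$. If $dA$ is nonzero and has no atoms, all coefficients are positive. Forming $\psi$ with $A$ and $\psi_*$ with $A'$, and differentiating their Wronskian, one gets
\begin{equation}\label{lagr}
\Theta(A')-\Theta(A)=\lambda\int\psi\psi_*\,d(A'-A).
\end{equation}

\begin{lemma}\label{atom}
If $W_0$ is not affine, then $W_0''$ has an atom.
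\end{lemma}

\begin{proof}
Suppose not. Choose $y_-<\xi_0<\eta_0<y_+$ with $y_\pm\in\operatorname{supp}W_0''$ and $W_0''((\xi_0,\eta_0))>0$. Take $B$ large, and take $\theta>0$ small compared with $\xi_0-y_-$ and $y_+-\eta_0$.

\emph{Step 1: a finite chain below the top.} By Lemma \ref{basic}(a), there are smooth test functions, supported within distance $\theta$ of $(0,y_\pm)$, whose integrals against $\nu$ are nonzero. By Lemma \ref{bad}, for suitable $\eps_0,N_0$ and all large $k$, each of these two neighbourhoods meets a good chain. The two chains do not cross. So the upper one, $\Gamma_*$, has $\sg\le3\theta$ both at $y_-$ and at $y_+$. It has at most $N_0$ vertices, and it remains good for all $\eps\le\eps_0$ and $N\ge N_0$.

Fix such $\eps<\theta$ and $N$. Let $T$ be the part of $\{\xi>\xi_0,\ \eta<\eta_0\}$ in $B$ between $\Gamma_0=\{\sg=-\eps\}$ and $\Gamma_*$. We move $\xi_0$ and $\eta_0$ slightly so that the two bounding lines carry no $\Delta W_k$ and meet $\Gamma_0$ and $\Gamma_*$ at points of differentiability.

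A chord meeting $\bar T$ with slope at least $1/2$ lies in $2B$. Indeed, going up it cannot reach $\Gamma_0$, and going down it cannot reach $y=y_\pm$ without crossing $\Gamma_*$. Hence all links meeting $\bar T$ have $c\ge\eps$. Each good chain meeting $T$ therefore crosses it from $\xi=\xi_0$ to $\eta=\eta_0$, and these chains are linearly ordered.

For such a chain $\Gamma$, and for $\Gamma_0$, let $A_\Gamma(\xi)$ be the value of $a$ along it. Continue $A_\Gamma$ as a constant from its exit through $\eta=\eta_0$ up to a fixed large $\xi_1$. These functions are nondecreasing and uniformly bounded. We shall prove that, for fixed $\lambda$,
\begin{equation}\label{mono}
\Theta(A_{\Gamma_*})\ge\Theta(A_{\Gamma_0})-C_\lambda(\eps+1/N)-o(1).
\end{equation}

\emph{Step 2: an exact formula in a strip.} Let $\Gamma<\Gamma'$ be two of these curves. Let $a_0(\xi)$ be the restriction of $a$ to $\eta=\eta_0$; it is nondecreasing by convexity. Let $\tilde A$ follow $A_\Gamma$ up to the exit of $\Gamma$, follow $a_0$ up to the exit of $\Gamma'$, and be constant afterwards. By \eqref{lagr},
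\begin{equation}\label{one}
\Theta(\tilde A)-\Theta(A_\Gamma)\ge\lambda\int\psi\,da_0,
\end{equation}
where $\psi$ is formed with $A_\Gamma$ and the integral is taken between the two exits.

Now form $\psi$ with $\tilde A$ and $\psi_*$ with $A_{\Gamma'}$. The functions $\psi'-\lambda\psi\tilde A$ and $\psi_*'-\lambda\psi_*A_{\Gamma'}$ are Lipschitz. Hence
$$
(\psi\psi_*)'=\lambda\psi\psi_*(\tilde A+A_{\Gamma'})+\beta
$$
with $\beta$ Lipschitz. Put $H(\xi,a)=2\lambda\psi\psi_*a+\beta$. Since $\tilde A(\xi_1)=A_{\Gamma'}(\xi_1)$, integration by parts in \eqref{lagr} gives
\begin{equation}\label{two}
\Theta(A_{\Gamma'})-\Theta(\tilde A)=-\lambda\int d\xi\int_{\tilde A}^{A_{\Gamma'}}H\,da=\lambda\int_{\rm strip}H(\xi,\bar a)\,d\mu^0.
\end{equation}
Here $\mu^0=\pl_\eta a\,d\xi\,d\eta=(\pl_{yy}-\pl_{\sg\sg})W_k$, and the strip is the part of $T$ between $\Gamma$ and $\Gamma'$. The last equality is the chain rule on the lines $\xi=\text{const}$; at a jump we use that $H$ is affine in $a$.

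The functions $H$ are uniformly bounded and Lipschitz on the relevant range. In the uniform norm, $H$ and $\psi$ depend in a Lipschitz way on the two strings, measured by the $L^1$ norm and the value at $\xi_1$.

\emph{Step 3: summation.} Single chains have zero measure. So, given $\delta>0$, we can cut $T$ by finitely many good chains into strips, in each of which the good chains have total mass, together with their kinks, at most $\delta$. Add \eqref{one} and \eqref{two} over these strips.

Replacing $\mu^0$ by $\nu_k$ costs $O(\eps)+o(1)$, since $\mu_k^{\rm top}$ meets $T$ only in $-\eps\le\sg\le0$. No chain crosses a cut. So Lemma \ref{bad} bounds the contribution of everything except the good chains.

On a good chain $\Gamma$, replace $H$ and $\psi$ by the functions formed with $A_\Gamma$ alone. Within a strip, the distance between any two of the strings is at most a constant times the sum of $|\mu^0|$ of the strip and $da_0$ of its right boundary. The sum of these quantities over all strips is bounded. So the replacement costs $O(\delta)$ in total.

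After the replacement, $H=(\psi\psi_*)'$ along $\Gamma$. This function is affine on each link, and $H(\xi,\bar a)$ at a vertex is the mean of its one-sided values. By \eqref{chord}, every link with both ends in $T$ cancels against its two flags, with total error $o(1)$.

It remains to examine the first and last links in $T$. Let $X$ and $X'$ be the $\xi$-coordinates of the first and last vertices in $T$, let $X''$ be that of the exit, and write $\Theta=\Theta(A_\Gamma)$. Contributions below are per unit $\HHH$ and omit errors whose total is $o(1)$.

On the first link $\psi=\xi-\xi_0$, so $(\psi\psi_*)'=2\psi_*-\Theta$. Its mean over $[\xi_0,X]$ is $\psi_*(X)$. The flag contributes $f(2\psi_*(X)-\Theta)$, and the link contributes at least $-2f\psi_*(X)$. Their sum is at least $-f\Theta$.

On the last link $\psi_*=1$ and $(\psi\psi_*)'=\Theta$. Its flag contributes $f\Theta$. This cancels the preceding term, because the fluxes at the first and last flags define measures on the set of good chains that differ by $o(1)$ in total variation, as in the proof of Lemma \ref{bad}.

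The last link itself contributes $-\Theta(X''-X')(\tau_y-\tau_\sg)$. Along $\mathcal R$, the value of $a$ changes at the rate $\tau_y-\tau_\sg$. Distinct chords cross $\eta=\eta_0$ at distinct points, where $a_0$ takes distinct values apart from countably many. By the area formula, these links therefore supply at least $(\tau_y-\tau_\sg)\,d\HHH$ to $da_0$ in \eqref{one}. Since $\psi(X'')\ge\Theta(X''-X')$, this compensates their contribution. A chain with no vertex in $T$ is covered by the same computation with $X'=\xi_0$.

Letting $\delta\to0$ proves \eqref{mono}.

\emph{Step 4.} We have $\Theta(A_{\Gamma_*})\le(1+C\lambda)^{N_0}$, with $C$ independent of $\lambda$, $k$, $\eps$ and $N$. In \eqref{mono}, let $k\to\infty$, and then $\eps\to0$, $N\to\infty$. The measures $dA_{\Gamma_0}$ converge to $W_0''$ restricted to $(\xi_0,\eta_0)$. So the function $\Theta$ of this nonzero, atomless string is at most $(1+C\lambda)^{N_0}$ for every $\lambda>0$. This is impossible, because all its coefficients are positive.
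\end{proof}

\section{Proof of Theorem \ref{main}}\label{last}

Write $S=S_a+S_c$, where $S_a$ is atomic and $S_c$ has no atoms. Suppose $S_c\ne0$.

For $S_c$-almost every $e_0$, the set $L$ has a single point $x_0$ with normal $e_0$, and $\pl L$ is regular there. If $x_0\in\pl\Om$, then $\pl\Om$ is regular at $x_0$, so by (P3) $e_0$ is one of the countably many normals to segments of $\pl\Om$. Conical points are also countable. Hence, for $S_c$-almost every $e_0$, the point $x_0$ is as in Section 3.

Let $I_r$ be the arc of radius $r$ about $e_0$. By differentiation of measures, we may also require that
\begin{equation}\label{dens}
S(I_r)\ge r^2\ \text{ for small }r,\qquad S_a(I_r)/S(I_r)\to0\ \text{ as }r\to0.
\end{equation}
Put
$$
d(r)=\frac1r\max_{|p-e_0|\le r}\big(w(p)-M-x_0\cdot p\big).
$$
This function is bounded. Since $w\ge M+h_L$, it satisfies $d(r)\ge cS(I_{r/4})$ for small $r$. Thus $d(r)/r^3\to\infty$ as $r\to0$.

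Let $r_k$ maximize $d(r)/r^3$ on $[1/k,\infty)$, and put $d_k=d(r_k)$, $e_k=e_0$. Then $r_k\to0$, and $d(tr_k)\le t^3d_k$ for all $t\ge1$. So a subsequence of the $W_k$ converges to a blow-up $W$, whose maximum on the unit disc is $1$.

By Lemma \ref{basic}(c), $W_0\ne0$. As $W_0\ge0$ and $W_0(0)=0$, the function $W_0$ is not affine. By Lemma \ref{atom}, $W_0''$ has an atom of some size $m>0$. By Lemma \ref{side}, there is $t\ge1$ such that, for infinitely many $k$,
$$
S_a(I_{tr_k})\ge\frac{md_k}2,\qquad\text{while}\qquad S(I_{tr_k})\le Cd(4tr_k)\le C'd_k.
$$
This contradicts \eqref{dens}. Hence $S$ is purely atomic. Its atoms are the lengths of the sides of $L$, and its total mass is the perimeter. Theorem \ref{main} is proved.

\end{document}
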